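\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\supp}{supp}

\title{Second-Price Pacing Equilibria with Few Goods:\\
A Short Proof by Counting Tokens}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang, Yan, Wang and Liu proved that an exact second-price pacing equilibrium
can be computed in polynomial time when the number $c$ of goods is constant.
Their proof enumerates the faces of a hyperplane arrangement. We give a short
proof that uses no geometry. Each buyer in turn places $c+1$ tokens, and for
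each vector of token counts we keep a single placement, one that maximizes a
product of valuations. One inequality shows that the pattern of highest bids
of every equilibrium survives this pruning, and a linear program turns the
pattern into an equilibrium. For fixed $c$, a small refinement lowers the
number of linear programs from $O(n^{2c})$ to $O(n^c)$, where $n$ is the
number of buyers.
\end{abstract}

\section{Introduction}

An advertiser who enters many second-price auctions with a single budget must
keep her total payment under control. Under \emph{pacing}, buyer $i$ does so
by multiplying all her values $v_{ij}$ by one number $\alpha_i\in[0,1]$. A
second-price pacing equilibrium (SPPE) consists of multipliers and an
allocation under which nobody overspends, and only buyers who use up their
budgets shade their bids. An SPPE always exists \citep{cksm}, but finding one
is PPAD-hard in general \citep{ckk}.

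Two restrictions are known to make the problem tractable. \citet{ywl} gave a
polynomial-time algorithm for a constant number of buyers, and \citet{hywl}
gave one for a constant number of goods. This paper contains a simpler proof
of the second result.

\begin{theorem}[\citealp{hywl}]\label{thm:main}
Fix $c$. There is a deterministic algorithm that takes a second-price pacing
game with $c$ goods, any number of buyers, nonnegative rational values and
positive rational budgets, and outputs an exact SPPE in time polynomial in
the length of the input.
\end{theorem}

The proof takes two facts from the literature: an SPPE exists, and linear
programming is in P. The original proof uses both as well.

\subsection{Related Works}

The hardness result of \citet{ckk} was extended to constant approximation by
\citet{cl} and sharpened by \citet{liu}. The algorithms of \citet{ywl} and
\citet{hywl} are based on cell decomposition, which \citet{dk} had applied to
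markets with few goods or agents. More recent algorithms treat other models,
including pure Nash equilibria of pacing games with few items \citep{fkl} and
generalized second-price auctions with few advertisers or slots \citep{hlyw}.

Several of our ingredients have precedents. \citet{bs} compute competitive
divisions of chores without cell enumeration, by listing candidate bipartite
graphs and testing each one. They assemble their list from pairwise
subproblems, and \citet{ss} build such lists one agent at a time. Our key
inequality is the classical fact that an assignment supported by prices is
optimal among assignments with the same counts; see \citet{aha} for a
geometric form. The closest statement we know is that of
\citet[Theorem~2.9]{djs}: a full-dimensional cell of a tropical hyperplane
arrangement is determined by its vector of counts. They observe that this
fails for lower-dimensional cells, which correspond to ties. Ties cannot be
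avoided in an SPPE. We capture them by giving each buyer several tokens and
preferring placements of larger support.

\paragraph{Comparison with \citet{hywl}.}
Both proofs list polynomially many discrete patterns and solve a linear
program for each. From their paper we take the variables for highest bids and
payments, the index $0$ for the cap $\alpha_i\le1$, and the guess of a
price-setting buyer for each good. The program we obtain is essentially the
mixed-integer program of \citet{cksm} with its binary variables fixed. The
proofs differ in three ways.

\begin{itemize}
\item \textbf{Listing the patterns.} They cut the space of highest bids by
hyperplanes, bound the number of faces of every dimension, enumerate the
faces, and derive a formula for each multiplier on each face. We replace
these steps by one pruning rule. The list is short by construction, and it is
complete by a single inequality (Lemma~\ref{lem:survive}).

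\item \textbf{Testing a pattern.} Their system describes a relatively open
face, so it contains strict inequalities. It separates paced from unpaced
buyers and tied from untied goods, and a subroutine solves further linear
programs to find the possible price setters. Our system has four lines and
needs none of these.

\item \textbf{Number of programs.} Their analysis counts $O(n^{2c})$ linear
programs for $n$ buyers. Our basic algorithm meets this bound, and the remark
at the end of Section~\ref{sec:proof} improves it to $O(n^c)$.
\end{itemize}

\section{Preliminaries}

\subsection{Second-Price Pacing Games}

A game has buyers $[n]=\{1,\dots,n\}$ and goods $[c]$. Buyer $i$ has a budget
$B_i>0$ and a value $v_{ij}\ge0$ for good $j$; these are rational numbers
written in binary. Under multipliers $\alpha\in[0,1]^n$ she bids
$\alpha_iv_{ij}$ on good $j$. We write $h_j(\alpha)$ for the largest bid on
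$j$. The price $p_j(\alpha)$ is the second largest bid, with equal bids
counted separately, and is $0$ if $n=1$. An \emph{allocation} is a matrix
$x\in[0,1]^{n\times c}$ whose column sums are at most $1$.

\begin{definition}[Pacing Equilibrium]\label{def:sppe}
Multipliers $\alpha\in[0,1]^n$ and an allocation $x$ form an \emph{SPPE} if,
for all $i\in[n]$ and $j\in[c]$,
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item if $x_{ij}>0$, then $\alpha_iv_{ij}=h_j(\alpha)$;
\item if $h_j(\alpha)>0$, then $\sum_{k\in[n]}x_{kj}=1$;
\item the spending $\sum_{\ell\in[c]}x_{i\ell}\,p_\ell(\alpha)$ of buyer $i$
is at most $B_i$;
\item if this spending is less than $B_i$, then $\alpha_i=1$.
\end{enumerate}
\end{definition}

\begin{theorem}[\citealp{cksm}]\label{thm:exist}
Every game with nonnegative values and positive budgets has an SPPE.
\end{theorem}

\begin{theorem}[\citealp{kha}]\label{thm:lp}
Given a system of linear equations and weak linear inequalities with rational
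coefficients, one can find a rational solution, or determine that there is no
real solution, in deterministic polynomial time.
\end{theorem}

\subsection{Model Setup and Tight Pairs}

If $n=1$, giving every good to the buyer with $\alpha_1=1$ is an SPPE. A good
that nobody values receives only zero bids and can be left unallocated. We
therefore assume that $n\ge2$ and that every good has positive value to some
buyer.

As is usual for quasi-linear markets, we treat unspent money as an extra good
$0$. Put $J=\{0,1,\dots,c\}$, $v_{i0}=1$ for all $i$, and $h_0(\alpha)=1$.
Then $\alpha_iv_{ij}\le h_j(\alpha)$ for all $(i,j)\in[n]\times J$. We call
$(i,j)$ \emph{tight} if equality holds, and write $E(\alpha)$ for the set of
tight pairs. In particular, $(i,0)$ is tight exactly when $\alpha_i=1$.

\begin{lemma}\label{lem:positive}
In an SPPE, every buyer belongs to a tight pair, and all the numbers
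$\alpha_i$ and $h_j(\alpha)$ are positive.
\end{lemma}

\begin{proof}
If $\alpha_i=1$, then $(i,0)$ is tight. Otherwise buyer $i$ spends $B_i>0$ by
(c) and (d), so $x_{ij}p_j(\alpha)>0$ for some $j$, and (a) gives
$\alpha_iv_{ij}=h_j(\alpha)\ge p_j(\alpha)>0$. In both cases $\alpha_i>0$.
Since every good is valued by somebody, every $h_j(\alpha)$ is positive.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The algorithm lists candidates for $E(\alpha)$ and tests them with linear
programs. We describe it first, and then prove its correctness and bound its
running time.

\subsection{Our Algorithm}

Give each buyer $c+1$ tokens to distribute over $J$. A \emph{placement} of
the first $k$ buyers is a nonnegative integer matrix
$z=(z_{ij})_{i\in[k],\,j\in J}$ in which every row sums to $c+1$. Its
\emph{count vector} is its vector of column sums. Its \emph{support} and
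\emph{weight} are
\[
\supp z=\{(i,j):z_{ij}>0\},
\qquad
W(z)=\prod_{(i,j)\in\supp z}v_{ij}^{\,z_{ij}}.
\]

\begin{algorithm}[H]
\caption{Computing an SPPE with $c$ goods.}\label{alg:main}
\begin{algorithmic}[1]
\STATE Let $Z_0$ contain only the empty placement.
\FOR{$k=1,\dots,n$}
\STATE Extend each placement in $Z_{k-1}$ by each possible row for buyer $k$.
\STATE For each count vector that occurs, keep one extension with that count
vector: one of maximum weight and, subject to this, of maximum support size.
Let $Z_k$ be the set kept.
\ENDFOR
\FOR{each $z\in Z_n$ and each $r\in[n]^c$}
\STATE Put $E=\supp z$ and $w_j=\min\{i:(i,j)\in E\}$ for $j\in[c]$.
\IF{every $w_j$ exists and differs from $r_j$, and the system $P(E,r)$ below
is feasible}
\RETURN the SPPE that Lemma~\ref{lem:sound} builds from a solution.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Linear system.}
Buyer $w_j$ is meant to be a highest bidder on good $j$, and $r_j$ a highest
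bidder among the others. The system $P(E,r)$ has nonnegative variables
$\alpha_i$ (multipliers), $\lambda_j$ (highest bids) and $y_{ij}$ (payments),
for $i\in[n]$ and $j\in J$:
\begin{align}
&\lambda_0=1\quad\text{and}\quad\alpha_iv_{ij}\le\lambda_j
&&\text{for } i\in[n],\ j\in J,\label{eq:bids}\\
&\alpha_iv_{ij}=\lambda_j\ \text{ if }(i,j)\in E,\qquad
y_{ij}=0\ \text{ otherwise}
&&\text{for } i\in[n],\ j\in J,\label{eq:tight}\\
&\textstyle\sum_{j\in J}y_{ij}=B_i
&&\text{for } i\in[n],\label{eq:budget}\\
&\textstyle\sum_{i\in[n]}y_{ij}=\alpha_{r_j}v_{r_jj}\ge\alpha_kv_{kj}
&&\text{for } j\in[c],\ k\in[n]\setminus\{w_j\}.\label{eq:price}
\end{align}

\subsection{Correctness of Our Algorithm}

\paragraph{Recovering the equilibrium.}
We first check that any output is correct.

\begin{lemma}\label{lem:sound}
Suppose that $(w_j,j)\in E$ and $r_j\ne w_j$ for all $j\in[c]$. Then any
solution $(\alpha,\lambda,y)$ of $P(E,r)$ yields an SPPE $(\alpha,x)$.
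\end{lemma}

\begin{proof}
Taking $j=0$ in \eqref{eq:bids} gives $\alpha\in[0,1]^n$. Let $j\in[c]$. By
\eqref{eq:bids} and \eqref{eq:tight}, every buyer $i$ with $(i,j)\in E$ is a
highest bidder on $j$. This includes $w_j$, so \eqref{eq:price} says that
$\sum_iy_{ij}=p_j(\alpha)$. If $p_j(\alpha)>0$, put
$x_{ij}=y_{ij}/p_j(\alpha)$; otherwise give all of good $j$ to $w_j$. Either
way the good is fully allocated to highest bidders, which gives (a) and (b),
and $x_{ij}p_j(\alpha)=y_{ij}$ for all $i$. By \eqref{eq:budget}, buyer $i$
therefore spends $B_i-y_{i0}$, which gives (c). If $y_{i0}>0$, then
\eqref{eq:tight} forces $\alpha_i=\lambda_0=1$, which gives (d).
\end{proof}

\paragraph{Completeness of the enumeration.}
The main point is that pruning never loses the tight pairs of an equilibrium.

\begin{lemma}\label{lem:survive}
Let $(\alpha,x)$ be an SPPE. For each $k=0,\dots,n$, some placement in $Z_k$
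has support $E_k:=E(\alpha)\cap([k]\times J)$.
\end{lemma}

\begin{proof}
We use induction on $k$; the case $k=0$ is trivial. By
Lemma~\ref{lem:positive}, buyer $k$ has between $1$ and $c+1$ tight pairs, so
her tokens can cover exactly these pairs. Append such a row to a placement in
$Z_{k-1}$ with support $E_{k-1}$. This gives an extension $z$ with support
$E_k$. Let $d$ be its count vector, let $z'\in Z_k$ be the extension kept for
$d$, and put $A=\prod_{i\le k}\alpha_i^{c+1}>0$. Then
\[
A\,W(z')
=\prod_{(i,j)\in\supp z'}(\alpha_iv_{ij})^{z'_{ij}}
\;\le\;\prod_{j\in J}h_j(\alpha)^{d_j}
=\prod_{(i,j)\in\supp z}(\alpha_iv_{ij})^{z_{ij}}
=A\,W(z).
\]
Since $z'$ has maximum weight, equality holds. All $h_j(\alpha)$ are
positive, so one non-tight pair in $\supp z'$ would make the inequality
strict. Hence $\supp z'\subseteq E_k$. As $W(z')=W(z)$, the tie-breaking rule
gives $|\supp z'|\ge|\supp z|=|E_k|$. Thus $\supp z'=E_k$.
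\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:sound}, any output of Algorithm~\ref{alg:main} is an SPPE.
To see that there is an output, take an SPPE $(\alpha,x)$, which exists by
Theorem~\ref{thm:exist}. By Lemma~\ref{lem:survive}, some $z\in Z_n$ has
support $E=E(\alpha)$. For this $E$ every $w_j$ exists and is a highest
bidder on $j$. Let $r_j$ be any highest bidder on $j$ among the buyers other
than $w_j$, so that $\alpha_{r_j}v_{r_jj}=p_j(\alpha)$. Put
$\lambda_j=h_j(\alpha)$ for $j\in J$ and $y_{ij}=x_{ij}p_j(\alpha)$ for
$j\in[c]$. Let $y_{i0}$ be the unspent budget of buyer $i$, which is
nonnegative by (c). Then \eqref{eq:bids} and \eqref{eq:budget} hold by
definition, \eqref{eq:tight} follows from (a) and (d), and \eqref{eq:price}
follows from (b) because $h_j(\alpha)>0$. So $P(E,r)$ is feasible.

\smallskip\noindent\textbf{Time complexity.}
A count vector in round $k$ is determined by its entries $d_1,\dots,d_c$,
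which lie in $\{0,\dots,(c+1)n\}$. Hence
\[
|Z_k|\le\bigl((c+1)n+1\bigr)^c=O(n^c).
\]
Each placement has $\binom{2c+1}{c}=O(1)$ extensions. A weight is a product
of at most $(c+1)n$ values, so weights can be computed and compared exactly
in polynomial time. The second loop solves at most $|Z_n|\,n^c=O(n^{2c})$
linear systems of polynomial size, each in polynomial time by
Theorem~\ref{thm:lp}.
\end{proof}

\begin{remark}
For fixed $c$, it suffices to solve $O(n^c)$ systems. Given $E$ and
$j\in[c]$, consider for each $\ell\in J$ the group of buyers $i\ne w_j$ with
$(i,\ell)\in E$ and $v_{i\ell}>0$. From each nonempty group select one buyer
maximizing $v_{ij}/v_{i\ell}$, and let $r_j$ range over the selected buyers
only. Suppose that $E=E(\alpha)$ for an SPPE. By Lemma~\ref{lem:positive},
every buyer other than $w_j$ lies in some group. A member $i$ of group $\ell$
bids $h_\ell(\alpha)\,v_{ij}/v_{i\ell}$ on $j$, so the selected member bids
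highest in her group. Hence some selected buyer is a valid choice of $r_j$ in
the proof above, and at most $(c+1)^c$ tuples $r$ are needed for each
$z\in Z_n$.
\end{remark}

\section{Extension to a Nonconstant Number of Goods}

Say that two goods have the same \emph{type} if each buyer values them
equally. \citet{hywl} extend Theorem~\ref{thm:main} by merging the goods of
each type. We include their reduction for completeness.

\begin{corollary}[\citealp{hywl}]
For fixed $c$, an exact SPPE can be computed in polynomial time in games with
any number of buyers and goods, provided that the goods have at most $c$
types.
\end{corollary}

\begin{proof}
Replace the $s_\tau$ goods of each type $\tau$ by one good, which each buyer
values at $s_\tau$ times her value for a single copy. Compute an SPPE
$(\alpha,\hat x)$ of this game by Theorem~\ref{thm:main}, and put
$x_{ij}=\hat x_{i\tau}$ for every good $j$ of type $\tau$. Every bid on the
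merged good is $s_\tau$ times the corresponding bid on $j$, so (a) and (b)
carry over. The price of the merged good is $s_\tau\,p_j(\alpha)$, so each
buyer spends the same amount in both games, and (c) and (d) carry over too.
\end{proof}

\section{Conclusion}

With a constant number of goods, the tight pairs of any SPPE can be recovered
from the valuations and $c$ integers of size $O(n)$. This is enough to
compute an equilibrium in polynomial time without decomposing the space of
bids. The exponent of our running time still grows with $c$. We leave open
whether an SPPE can be found in time $f(c)$ times a polynomial in the input
length whose degree does not depend on $c$.

\end{document}
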